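\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\Ndim}{\mathsf{N}}
\newcommand{\Gdim}{\mathsf{G}}
\newcommand{\cNdim}{c\text{-}\Ndim}
\newcommand{\Tot}{\mathrm{Tot}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{On the Limits of Computable Proper Multiclass Learning}
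\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{GLU25} showed that a recursively enumerable multiclass hypothesis class of finite graph dimension has a computable proper learner in the realizable case. We determine how far this result extends.
We first construct a decidably representable class of DS dimension one that is properly PAC learnable but has no computable proper learner. An oracle computes a proper learner for this class if and only if it is \emph{high}, and it computes a bound on the proper sample complexity if and only if it computes $\emptyset''$.
No recursively enumerable, properly learnable class is harder in either respect. Moreover, any computable bound on the proper sample complexity of such a class yields a computable proper learner.
This last statement fails for empirical risk minimization (ERM). We give classes on which one ERM needs $\widetilde O(1/\epsilon^2)$ examples, whatever the size of the label space $\Y$, while every computable ERM needs $\Omega(\log|\Y|/\epsilon)$ examples for finite $\Y$ and does not learn at all for infinite $\Y$.
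\end{abstract}

\section{Introduction}

A proof that a class is learnable does not always come with an algorithm. The computable PAC (CPAC) framework of \cite{Aga20} studies this gap by requiring the learner, and each predictor it returns, to be a program. In the agnostic setting the gap is real, even for binary classes. In the realizable setting it has seemed to vanish as soon as the hypotheses can be listed by a program, since a learner can go down the list until a hypothesis fits the data. For binary labels, this rule properly learns every recursively enumerably representable (RER) class that is learnable at all. \citet[Proposition~10]{GLU25}, who began the study of multiclass CPAC learning, extended the statement to RER classes of finite graph dimension.

Finite graph dimension means that \emph{every} empirical risk minimizer (ERM) learns the class. With many labels, this is much stronger than proper learnability. A class can have good ERMs and bad ones, whose sample complexities differ by a factor of $\log|\Y|$, and for an infinite label space $\Y$ the bad ones may not learn at all \citep{DSBS15}. Two questions therefore remain. Does every properly learnable RER class have a computable proper learner? And when a good ERM exists, can a good ERM be computed? We show that both answers are negative.

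For the first question, we construct a class of DS dimension one that is learnable by an ERM, and is improperly CPAC learnable even in the agnostic setting, but has no computable proper learner in the realizable setting (Theorem~\ref{thm:high}). Any oracle $Z$ that computes a proper learner for it is high, that is, $Z'\geq_T\emptyset''$. Its proper sample complexity is finite, but grows so quickly that every upper bound on it computes $\emptyset''$.

We then show that no example can go further. Every high oracle computes a proper learner for every properly learnable RER class, and $\emptyset''$ always computes a sample bound (Theorem~\ref{thm:char}). The rapid growth is also unavoidable: the graph dimension assumption of \cite{GLU25} can be replaced by the existence of \emph{any} computable bound on the proper sample complexity (Theorem~\ref{thm:sufficient}). These results rest on a reduction that makes an arbitrary proper learner computable at a given accuracy. With random bits, the reduction costs only constant factors and $O(\log(1/\delta)/\epsilon)$ additional examples (Theorem~\ref{thm:transfer}).

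The reduction may introduce training errors, and our answer to the second question shows that it must. We give classes with an ERM of sample complexity $\widetilde O(1/\epsilon^2)$, independently of $|\Y|$, on which every computable ERM needs $\Omega(\log|\Y|/\epsilon)$ examples (Theorem~\ref{thm:erm}). For constant confidence and $\epsilon\geq1/|\Y|$, this matches the known upper bound for the worst ERM. Thus computability has a statistical price in the realizable setting even for finitely many labels. For infinitely many labels, we obtain a class that can be learned with polynomially many examples by an ERM, and by a computable proper learner, but that no computable ERM learns.

\subsection{Related Work}

\paragraph{Computable Learnability.}
Improper agnostic CPAC learning is characterized by the effective VC dimension for binary labels \citep{Ste22,DKRS23}, and by the computable dimension of any distinguisher for finitely many labels \citep{GLU25}. Our constructions borrow from \cite{Aga20} and \cite{Ste22} the device of reserving part of the domain for each program. The closest separation we know is due to \cite{DKRS23}, who gave a binary class that has computable proper agnostic learners, but none with a computable sample bound. That class is easy in the realizable case, and its information-theoretic sample complexity is small. \cite{KK25} studied the role of the RER property in binary learning, including the realizable case. \cite{Ack22} and \cite{BC26} classified binary learning tasks in the Weihrauch degrees, with the class given as part of the input. Our lower bounds concern fixed classes, to which the learner may be tailored. High oracles have a precedent in inductive inference, where they are exactly the oracles that identify all total computable functions in the limit \citep{AB91}.

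\paragraph{Multiclass Learnability.}
The DS dimension governs improper multiclass learning \citep{DS14,BCDMY22,Pab26}. Proper learning is less regular. It can be impossible for a learnable class \citep{DS14}, and it is neither a monotone nor a local property of the class \citep{ADDST25}. The hypotheses in our examples, which mark a set with a label of its own, are those of \cite{DSBS15}. They also appear in \cite{GLU25}, and \cite{DS14} obtained their separation by allowing only sets that fill half of the domain. In the example of \cite{DSBS15} the good ERM is easy to compute. Our task is to find families of sets that defeat computable learners while remaining learnable. In our reduction, the use of resampling and of a union bound over subsamples follows sample compression arguments \citep{LW86,DMY16}.

\section{Problem Set-up}

\paragraph{Notation.}
We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The domain is $\N$, and the label space $\Y$ is $\N$ or a finite initial segment of it. For $h:\N\to\Y$, the risk under a distribution $D$ on $\N\times\Y$ is $\R_D(h)=\Pr_{(x,y)\sim D}(h(x)\neq y)$, and $\widehat\R_S(h)$ is the fraction of a sample $S$ on which $h$ errs. All constants hidden by $O$ and $\Omega$ are absolute.

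\paragraph{Learnability.}
Fix a nonempty class $\H\subseteq\Y^\N$. A sample is \emph{realizable} if some $h\in\H$ is consistent with it. A distribution $D$ is realizable if $\inf_{h\in\H}\R_D(h)=0$. As the domain is countable, samples from such a distribution are almost surely realizable. Unless we say otherwise, we work in the realizable setting.

A \emph{learner} maps realizable samples to predictors. It is \emph{proper} if its outputs lie in $\H$, and it is an \emph{ERM} if they are also consistent with the input. An \emph{agnostic ERM} is defined on all samples and minimizes $\widehat\R_S$ over $\H$. A learner $\A$ is a \emph{PAC learner} if, for all $\epsilon,\delta\in(0,1)$ and all sufficiently large $m$,
\begin{equation}\label{eq:pac}
\Pr_{S\sim D^m}\big(\R_D(\A(S))>\epsilon\big)\leq\delta\qquad\text{for every realizable }D.
\end{equation}

\begin{definition}[Proper sample complexity]
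Let $m_\H(\epsilon,\delta)$ be the least $m\geq1$ for which some proper learner, computable or not, satisfies \eqref{eq:pac}. A \emph{sample bound} for $\H$ is a function $b:\N\to\N$ with $b(j)\geq m_\H(1/j,1/j)$ for all $j\geq2$.
\end{definition}

\paragraph{Computable learnability.}
A class is \emph{RER} if it is the set of total functions computed by a recursively enumerable set of programs. It is \emph{decidably representable} (DR) if the set of programs can be chosen decidable. Padding each enumerated program so that it is longer than its predecessors shows that RER classes are DR.

A learner is \emph{computable} if an algorithm, given any realizable sample, halts with a program for the learner's output. A class is \emph{properly CPAC learnable} if it has a computable proper PAC learner. Nothing is required on samples that are not realizable. This is the sense in which going down the list is a computable ERM, and the convention is explicit in \cite{KK25}. It only strengthens our lower bounds. An oracle $Z\subseteq\N$ \emph{computes} a learner if the same holds for algorithms with access to $Z$.

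Let $\varphi_1,\varphi_2,\dots$ be a standard list of the partial computable functions, let $\Tot=\{e:\varphi_e\text{ is total}\}$, and let $Z'$ be the halting problem relative to $Z$. An oracle $Z$ is \emph{high} if $Z'\geq_T\emptyset''$. We use three classical facts, the last due to \cite{Mar66}; see \cite{Soa87}.

\begin{fact}\label{fact:recursion}
(a) $\Tot\equiv_T\emptyset''$. (b) The pointwise limit of a $Z$-computable sequence of functions $\N\to\{0,1\}$ is computable from $Z'$. (c) Every high oracle computes a function $d$ such that, for each total computable $f$, we have $d(t)\geq f(t)$ for all large $t$.
\end{fact}

\paragraph{Dimensions.}
We write $\Ndim$, $\Gdim$ and $\DS$ for the Natarajan, graph and DS dimensions, and $\cNdim$ for the computable Natarajan dimension of \cite{GLU25}. Our proofs need only two special cases. First, $\DS(\H)\leq1$ means that no restriction of $\H$ to two points contains a \emph{pseudo-cube}: a nonempty finite set of patterns in which every pattern has, for each coordinate, a neighbour differing in exactly that coordinate. Second, $\cNdim(\H)\leq1$ means that an algorithm, given two points and two distinct labels for each, finds one of the four resulting patterns that $\H$ does not realize. Our starting point is the following result.

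\begin{fact}[{\citealp[Proposition~10]{GLU25}}]\label{fact:glu}
An RER class $\H$ with $\Gdim(\H)<\infty$, or with $\Ndim(\H)<\infty$ and $|\Y|<\infty$, is properly CPAC learnable in the realizable setting.
\end{fact}

\paragraph{Concentration.}
We use the inequalities of Hoeffding and McDiarmid, and the Chernoff bound $\Pr(W\leq\E W/2)\leq\exp(-\E W/8)$ for binomial $W$. The following consequence is needed twice.

\begin{fact}\label{fact:lightest}
Draw $m$ independent points from a distribution $\mu$. Among $q\geq2/\epsilon$ fixed disjoint sets, choose one that receives the fewest draws. The chosen set has mass greater than $\epsilon$ with probability at most $\epsilon^{-1}\exp(-\epsilon m/8)$.
\end{fact}

Indeed, the chosen set receives at most $\epsilon m/2$ draws, and at most $1/\epsilon$ of the sets have mass greater than $\epsilon$.

\section{Lower Bounds for Proper CPAC Learning}\label{sec:lower}

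In this section we construct our two examples. We first describe the form they share. Section~\ref{sec:high} then treats arbitrary proper learners, and Section~\ref{sec:erm} treats ERMs.

\paragraph{Cell Classes.}
Cut the positive integers into consecutive finite intervals $U_c$ of computable lengths, called \emph{cells}. The index $c$ ranges over a decidable set, and the point $0$ lies in no cell. We identify $U_c$ with $[|U_c|]$ when convenient. For $A\subseteq U_c$, let $\langle A\rangle=1+\sum_{a\in A}2^{a-1}$ under this identification, and put
\[
h_{c,A}(x)=\begin{cases}
\langle A\rangle & x\in A,\\
1 & x\in U_c\setminus A,\\
0 & x\notin U_c.
\end{cases}
\]
An example with label at least $2$ determines both $c$ and $A$.

\begin{definition}[Cell class]
Let $\F_c\subseteq2^{U_c}$ be families such that $\{(c,A):A\in\F_c\}$ is recursively enumerable. The associated \emph{cell class} consists of the zero function and all $h_{c,A}$ with $A\in\F_c$. The cell $c$ is \emph{complete} if $\emptyset\in\F_c$.
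\end{definition}

A cell class contains a hypothesis equal to $1$ throughout $U_c$ if and only if $c$ is complete. Cell classes are RER, hence DR, and they pose no difficulty for improper learners (see Appendix~\ref{app:cell}).

\begin{proposition}\label{prop:cell}
Every cell class $\H$ has $\DS(\H)\leq1$ and $\cNdim(\H)\leq1$, and is improperly CPAC learnable in the agnostic setting.
\end{proposition}

We will complete a cell only after some computation has halted, so that a learner must answer without knowing whether completion will come. Some cells then stay incomplete forever, and we have to learn all of them with a common number of examples. The next definition isolates this task.

\begin{definition}[Selector]
A \emph{selector} for $\F\subseteq2^{U_c}$ is a map $\sigma$ that, given a finite sequence $X$ of points of $\N$ avoiding some member of $\F$, returns a member of $\F$ that $X$ avoids. It is \emph{$(m,\epsilon,\delta)$-good} if $\Pr_{X\sim\mu^m}(\mu(\sigma(X))>\epsilon)\leq\delta$ for every distribution $\mu$ on $\N$ that vanishes on some member of $\F$.
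\end{definition}

For a complete cell, the selector that always returns $\emptyset$ is good for all parameters.

\begin{lemma}\label{lem:selector}
Let $\H$ be a cell class, and fix a selector $\sigma_c$ for each nonempty $\F_c$. There is an ERM $\A$ such that, whenever all the $\sigma_c$ are $(m,\epsilon,\delta)$-good, every realizable $D$ satisfies
\[
\Pr_{S\sim D^m}\big(\R_D(\A(S))>2\epsilon\big)\leq\delta+\exp(-\epsilon m).
\]
\end{lemma}

\begin{proof}
If $S$ contains a label that is at least $2$, return the hypothesis it determines. If all labels are $0$, return the zero function. Otherwise the examples labelled $1$ lie in a single cell $c$, and we return $h_{c,\sigma_c(X)}$, where $X$ is the sequence of points in $S$. This defines an ERM.

Let $D$ be realizable with marginal $\mu$. We may assume that $\epsilon<1$ and that some example in the support of $D$ has a nonzero label. Only finitely many hypotheses are correct on that example, so some $h_{c,A^*}\in\H$ has risk zero. The learner returns it whenever $X$ meets $A^*$. If $\mu(A^*)>\epsilon$, this fails to happen with probability at most $\exp(-\epsilon m)$, and we are done.

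Suppose $\mu(A^*)\leq\epsilon$. The zero function has risk $\mu(U_c)$ and is returned only if $X$ misses $U_c$. It therefore accounts for a failure probability of at most $\exp(-\epsilon m)$. Conditioned on avoiding $A^*$, the sequence $X$ is an i.i.d.\ sample from $\mu'=\mu(\cdot\mid\N\setminus A^*)$. The risk of $h_{c,\sigma_c(X)}$ is at most $\mu(A^*)+\mu'(\sigma_c(X))$, which exceeds $2\epsilon$ with conditional probability at most $\delta$.
\end{proof}

\subsection{A Properly Learnable Class with No Computable Proper Learner}\label{sec:high}

Our first result shows that the assumption in Fact~\ref{fact:glu} cannot be weakened to proper PAC learnability, or even to learnability by some ERM.

\begin{theorem}\label{thm:high}
There is a cell class $\H\subseteq\N^\N$ with the following properties.
\begin{enumerate}
\item Some ERM is a PAC learner for $\H$.
\item Every oracle that computes a proper PAC learner for $\H$ is high. In particular, $\H$ is not properly CPAC learnable in the realizable setting.
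\item Every sample bound for $\H$ computes $\emptyset''$.
\end{enumerate}
\end{theorem}

The cells are indexed by pairs $(e,n)$ of positive integers. The cell $U_{e,n}$ consists of $e$ \emph{blocks} of $4n$ points each. Let $\B_{e,n}$ be the family of sets that lie inside one block and have at least $2n$ points. The point of this family is that accuracy $4/e$ can be reached with a number of examples independent of $n$, whereas accuracy $1/(12e)$ will require more than $n$ examples. We start with the first claim.

\begin{lemma}\label{lem:blocks}
The family $\B_{e,n}$ has a selector that is $(m,\epsilon,\epsilon^{-1}\exp(-\epsilon m/8))$-good for all $m\geq1$ and $\epsilon\geq4/e$.
\end{lemma}

\begin{proof}
If $m\leq2ne$, choose a block with the fewest draws and return its undrawn points. There are at least $4n-m/e\geq2n$ of them, and Fact~\ref{fact:lightest} gives the bound.

If $m>2ne$, return any member that the sample avoids. At most $1/\epsilon$ blocks have mass greater than $\epsilon$, so at most $2^{4n}/\epsilon$ members do. Each of these is avoided with probability at most $\exp(-\epsilon m)$. Since $4n<2m/e\leq\epsilon m/2$, the failure probability is at most $\epsilon^{-1}\exp(-\epsilon m/2)$.
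\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
\underline{Constructing $\H$.}
Let $\ell(e)$ be the least $n\geq1$ such that $\varphi_e(n-1)$ diverges, with $\ell(e)=\infty$ for $e\in\Tot$. Put
\[
\F_{e,n}=\begin{cases}
\B_{e,n}\cup\{\emptyset\} & n<\ell(e),\\
\B_{e,n} & n=\ell(e),
\end{cases}
\]
and let $\F_{e,n}$ have no members if $n>\ell(e)$. Each of the conditions $n\leq\ell(e)$ and $n<\ell(e)$ says that finitely many given computations halt. Hence these families define a cell class $\H$.

\underline{An ERM learns $\H$.}
Use the selector of Lemma~\ref{lem:blocks} on the cells $(e,\ell(e))$ with $\ell(e)<\infty$, and return $\emptyset$ on complete cells. Fix $\epsilon$. The cells $(e,\ell(e))$ with $e<4/\epsilon$ are finite in number, so their families have a finite total number $K_\epsilon$ of members. By a union bound, any selector for one of these families is $(m,\epsilon,K_\epsilon\exp(-\epsilon m))$-good. Lemma~\ref{lem:blocks} covers $e\geq4/\epsilon$. Thus, for each $\delta$ and all large $m$, all the selectors are $(m,\epsilon,\delta)$-good. Lemma~\ref{lem:selector} gives item~1.

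\underline{Proper learners are high.}
Suppose $Z$ computes a proper PAC learner $\A$. For $n\leq\ell(e)$, every sample in $(U_{e,n}\times\{1\})^n$ avoids a member of $\B_{e,n}$ and is therefore realizable. Using $Z$, we can run $\A$ on all these samples and evaluate the outputs on $U_{e,n}$. Set $v(e,n)=1$ if some output equals $1$ throughout $U_{e,n}$, and $v(e,n)=0$ otherwise.

If $\ell(e)<\infty$, then $v(e,\ell(e))=0$, because that cell is incomplete and $\A$ is proper. If $\ell(e)=\infty$, the uniform distribution on $U_{e,n}\times\{1\}$ is realizable for every $n$. Under this distribution, every member of $\H$ other than $h_{(e,n),\emptyset}$ has risk at least $2n/(4ne)=1/(2e)$. By \eqref{eq:pac} with $\epsilon=1/(3e)$ and $\delta=1/2$, we get $v(e,n)=1$ for all large $n$.

For $s\geq1$, let $n_s(e)$ be the largest $n\in[s]$ such that $\varphi_e(i)$ halts within $s$ steps for all $i<n-1$. Then $n_s(e)\leq\ell(e)$ and $n_s(e)\to\ell(e)$. Hence $(e,s)\mapsto v(e,n_s(e))$ is total and $Z$-computable, and its limit in $s$ is the indicator function of $\Tot$. By Fact~\ref{fact:recursion}, $Z$ is high.

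\underline{Sample bounds compute $\emptyset''$.}
We claim that
\begin{equation}\label{eq:growth}
m_\H\big(1/(12e),1/6\big)>\ell(e)\qquad\text{whenever }\ell(e)<\infty.
\end{equation}
The argument adapts that of \cite{DS14}. Let $n=\ell(e)$ and $c=(e,n)$. Choose a uniformly random $2n$-subset $A^*$ of the first block of $U_c$, and let $D$ be uniform on $(U_c\setminus A^*)\times\{1\}$. Give a proper learner at most $n$ examples from $D$, and condition on them. The set $A^*$ is now uniform among the $2n$-subsets of the undrawn points of the first block, of which there are at least $3n$. So every point of $U_c$ lies outside $A^*$ with probability at least $1/3$.

If the output vanishes on $U_c$, its risk is $1$. Otherwise it is $h_{c,A}$ with $|A|\geq2n$. The fraction $W=|A\setminus A^*|/|A|\in[0,1]$ has mean at least $1/3$, so $\Pr(W>1/6)\geq1/5$. The risk is at least $2nW/(4ne)$, and thus exceeds $1/(12e)$ with probability at least $1/5$. By averaging, the same holds for some fixed $A^*$. This proves \eqref{eq:growth}.

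Let $b$ be a sample bound. By \eqref{eq:growth}, $\ell(e)<b(12e)$ whenever $\ell(e)$ is finite. Given a program $P$, compute an index $e$ such that $\varphi_e(s)$ converges exactly when $P$ does not halt within $s$ steps. If $P$ halts, then it does so within $\ell(e)<b(12e)$ steps. Thus $b$ computes $\emptyset'$. For arbitrary $e$, we have $e\in\Tot$ if and only if $\varphi_e(i)$ converges for all $i\leq b(12e)$. This can be decided from $b$ and $\emptyset'$, hence from $b$.
\end{proof}

\subsection{Good ERMs Need Not Be Computable}\label{sec:erm}

The class of Theorem~\ref{thm:high} has infinitely many labels and enormous sample complexity. For ERMs, a separation requires neither. Recall that every RER class has at least one computable ERM.

\begin{theorem}\label{thm:erm}
There are an integer $n_0$, cell classes $\H_n$ with $|\Y|=2^n+1$ for all $n\geq n_0$, and a cell class $\H_\infty$ with $\Y=\N$, such that the following hold.
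\begin{enumerate}
\item Each of these classes has an ERM whose risk on $m\geq3$ examples from any realizable distribution is $O\big(\sqrt{\log^3(m/\delta)/m}\big)$ with probability at least $1-\delta$.
\item For every computable ERM $\A$ for $\H_n$ and every $m\geq n$, there is a realizable $D$ such that $\Pr_{S\sim D^m}\big(\R_D(\A(S))\geq n/(8m)\big)\geq1-2/n^2$.
\item For every computable ERM $\A$ for $\H_\infty$ and every $m\geq n_0$, there is a realizable $D$ such that $\Pr_{S\sim D^m}\big(\R_D(\A(S))\geq1/8\big)\geq1-2/m^2$.
\end{enumerate}
\end{theorem}

By item~2, computable ERMs for $\H_n$ need $\Omega(\log|\Y|/\epsilon)$ examples for $\epsilon\leq1/16$ and $\delta\leq1/2$. On a class of Natarajan dimension one, \emph{every} ERM succeeds with $O\big((\log|\Y|+\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples \citep{DSBS15}. The lower bound is therefore tight for constant $\delta$ and $\epsilon\geq1/|\Y|$.

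We need a family of sets with a good selector, together with a distribution whose typical samples avoid large members of the family but no small ones. There is no contradiction, because this distribution becomes realizable only after the cell is completed.

Let $r=\lceil\sqrt{2n\ln n}\rceil$, and choose $n_0\geq3$ so that $8r\leq n$ for all $n\geq n_0$. For $A\subseteq[n]$ and an interval $I\subseteq[n]$, define the \emph{surplus} $s_A(I)=|A\cap I|-|I|/2$. Put
\[
\C_n=\big\{A\subseteq[n]\;:\;s_A([n])\geq0,\ \text{ or }\ s_A(I)\geq2r\text{ for some interval }I\big\}.
\]
This family is closed under supersets and does not contain $\emptyset$. In the next two lemmas the cell is $[n]$, and $V\subseteq[n]$ is the set of its points that do not occur in the sample. A sample avoids some member of $\C_n$ exactly when $V\in\C_n$.

\begin{lemma}\label{lem:interval-upper}
There is an absolute constant $C$ such that, for $n\geq n_0$, the family $\C_n$ has a selector that is $\big(m,C\sqrt{\ln^3(m/\delta)/m},\delta\big)$-good for all $m\geq3$ and $\delta\in(0,1)$.
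\end{lemma}

\begin{proof}
Let $\mu$ vanish on $A^*\in\C_n$, so that $A^*\subseteq V$ almost surely.

\underline{Small samples: $m\leq n/8$.}
Fix $q=\lfloor n/(8r)\rfloor\geq n/(16r)$ disjoint intervals of length $8r$. Let $I$ be one with the fewest draws, and return $V\cap I$. This interval receives at most $m/q\leq2r$ draws, so $s_V(I)\geq2r$ and $V\cap I\in\C_n$. Apply Fact~\ref{fact:lightest} with $\epsilon=\max\{32r/n,\,8\ln(m/\delta)/m\}$. The failure probability is at most $\delta$. The accuracy is as claimed, because $r/n=O(\sqrt{\ln n/n})$ and $\ln n/n\leq\ln m/m$.

\underline{Large samples: $m>n/8$.}
Call an interval $I$ \emph{eligible} if $V\cap I\in\C_n$; for instance, $[n]$ is eligible. Let $G_I$ be the number of points of $I$ drawn exactly once, divided by $m$. This is the Good--Turing estimate of $\mu(V\cap I)$ \citep{Goo53,MS00}. Return $V\cap I$ for an eligible interval that minimizes $G_I$.

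We first check that all the estimates are accurate. Put $\lambda=\ln(8m/\delta)$, so that $\lambda>2$ and $\lambda>\ln n$. Call $x$ \emph{light} if $\mu(x)\leq\lambda/m$, and let $M_I$ be the mass of the light points of $V\cap I$. At most $m$ points are not light, and each is missed with probability at most $\exp(-\lambda)$. So all points of $V$ are light, except with probability $\delta/8$. Next,
\[
\E G_I=\sum_{x\in I}\mu(x)(1-\mu(x))^{m-1},\qquad
\E M_I=\sum_{x\in I\text{ light}}\mu(x)(1-\mu(x))^{m},
\]
which gives $0\leq\E G_I-\E M_I\leq\lambda/m+\exp(-\lambda/2)$. Changing one draw changes each of $G_I$ and $M_I$ by at most $\lambda/m$. By McDiarmid's inequality, each deviates from its mean by more than $2\sqrt{\lambda^3/m}$ with probability at most $2\exp(-8\lambda)$. There are at most $n^2$ intervals, and $4n^2\exp(-8\lambda)\leq\delta/2$. Hence, with probability at least $1-\delta$, all points of $V$ are light and
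\begin{equation}\label{eq:gt}
|G_I-\mu(V\cap I)|=O\big(\sqrt{\lambda^3/m}\big)\qquad\text{for every interval }I.
\end{equation}

Now let $Q=V\setminus A^*$. We claim that some eligible interval contains fewer than $4r$ points of $Q$. Since $A^*\in\C_n$, there is an interval $J$, possibly $[n]$, with $s_{A^*}(J)\geq0$ and $A^*\cap J\in\C_n$. It is eligible, so we are done if $|Q\cap J|<4r$. Otherwise, cut $J$ into intervals that each contain at least $2r$ and fewer than $4r$ points of $Q$. The surplus is additive, so one of them, $I$, has $s_{A^*}(I)\geq0$. Then
\[
s_V(I)=s_{A^*}(I)+|Q\cap I|\geq2r,
\]
and $I$ is eligible. This proves the claim.

On the event above, the interval given by the claim satisfies
\[
\mu(V\cap I)=\mu(Q\cap I)\leq4r\lambda/m=O\big(\sqrt{\lambda^3/m}\big),
\]
since $r=O(\sqrt{m\lambda})$. By \eqref{eq:gt}, the interval chosen by the selector satisfies a bound of the same order.
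\end{proof}

\begin{lemma}\label{lem:interval-lower}
Let $m\geq n\geq n_0$. There is a distribution $\mu$ on $\{0\}\cup[n]$, giving mass at least $1/(4m)$ to each point of $[n]$, with the following property. With probability at least $1-2/n^2$ over $m$ draws, $V\in\C_n$ and every member of $\C_n$ contained in $V$ has at least $n/2$ points.
\end{lemma}

\begin{proof}
Define $p\in(0,1)$ by $(1-p)^m=1/2+r/n$. Since $(1-1/n)^m<1/2$, we have $p<1/n$. Also $mp\geq1-(1-p)^m\geq1/4$. Give mass $p$ to each point of $[n]$ and the remaining mass to $0$. Then $\E s_V(I)=r|I|/n$ for every interval $I$.

When balls are thrown independently into bins, the indicators of the empty bins are negatively associated, and their sums satisfy Hoeffding's inequality \citep{DR98}. Therefore
\[
\Pr\big(|s_V(I)-r|I|/n|\geq r\big)\leq2\exp(-2r^2/n)\leq2/n^4.
\]
So, with probability at least $1-2/n^2$, we have $s_V([n])>0$, and $s_V(I)<2r$ for all intervals $I$. The first inequality gives $V\in\C_n$. By the second, a subset $A$ of $V$ can belong to $\C_n$ only if $s_A([n])\geq0$.
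\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
\underline{Constructing the classes.}
Cells are indexed by pairs $c=(e,m)$, where $e$ is a program and $m$ is a sample size. For $\H_n$ we take all $m\geq n$, and every cell has size $n$. For $\H_\infty$ we take all $m\geq n_0$, and the cell $(e,m)$ has size $n=m$. In both cases $\F_c$ contains the copy of $\C_n$ on $U_c$.

A \emph{test sample} for $c$ is a sequence of $m$ examples from $\{(0,0)\}\cup(U_c\times\{1\})$ whose points avoid some member of $\C_n$. Run program $e$ on each of these finitely many samples, and evaluate the programs it returns on $U_c$. If all these computations halt, and no output equals $1$ throughout $U_c$, add $\emptyset$ to $\F_c$. Nothing else is added. This defines a cell class, and $\H_n$ uses only the labels $0,\dots,2^n$.

\underline{A good ERM exists.}
Each $\F_c$ is either a copy of $\C_n$ or contains $\emptyset$. Item~1 follows from Lemmas~\ref{lem:selector} and~\ref{lem:interval-upper}, applied with $\delta/2$.

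\underline{Computable ERMs are bad.}
Suppose program $e$ computes an ERM $\A$, and consider the cell $c=(e,m)$, of size $n$. Test samples are realizable whether or not $c$ is complete, so all the computations above halt. If some output were equal to $1$ throughout $U_c$, then $c$ would be incomplete and that output would lie outside the class. As $\A$ is proper, there is no such output. Consequently $c$ is complete.

Place the distribution of Lemma~\ref{lem:interval-lower} on $\{0\}\cup U_c$ and label it by $h_{c,\emptyset}$. This gives a realizable distribution $D$. On the event in that lemma, $S$ is a test sample, so $\A(S)\neq h_{c,\emptyset}$. Either $\A(S)$ vanishes on $U_c$, or it is $h_{c,A}$ with $A\in\C_n$. In the latter case consistency forces $A\subseteq V$, so $|A|\geq n/2$. Either way, $\A(S)$ errs on at least $n/2$ points of mass at least $1/(4m)$ each. This proves items~2 and~3.
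\end{proof}

\begin{remark}
Both impossibility results extend to algorithms that toss coins and, on each realizable sample, almost surely halt with an output of the required kind. In the proof of Theorem~\ref{thm:high}, compute to within $1/8$ the probability that $n$ uniform examples lead to an output equal to $1$ on the cell, and let $v(e,n)$ record whether the estimate exceeds $1/4$. In the proof of Theorem~\ref{thm:erm}, complete a cell once, for each test sample, coin sequences of total probability at least $9/10$ have been seen to give an output not identically $1$ on the cell. The probabilities in items~2 and~3 are then multiplied by $9/10$.
\end{remark}

\section{A General Method for Computable Proper Learning}\label{sec:upper}

We now show that Theorem~\ref{thm:high} is best possible. Section~\ref{sec:transfer} makes a proper learner computable at one accuracy. Section~\ref{sec:sufficient} combines different accuracies, and Section~\ref{sec:char} states the resulting characterization. Throughout, $\H$ is an RER class with a computable enumeration $h_1,h_2,\dots$, repetitions allowed.

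\subsection{Computable Proper Learning at a Given Accuracy}\label{sec:transfer}

The following algorithms have no access to a proper learner. They only need to know how many examples one would use.

\begin{theorem}\label{thm:transfer}
There is a randomized algorithm that, given rationals $\epsilon,\delta\in(0,1)$ and an integer $m\geq m_\H(\epsilon,\delta)$, uses
\[
O\big(m+\log(1/\delta)/\epsilon\big)
\]
examples and halts on every realizable sample with a member of $\H$. Under every realizable distribution, the output has risk at most $4\epsilon$ with probability at least $1-4\delta$. A deterministic algorithm achieves the same with $O\big((m\log(2m/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples.
\end{theorem}

The plan is to search for a finite piece of a proper learner that handles the first $t$ hypotheses. The pieces found for different $t$ need not agree, so $t$ should be independent of the training data. Yet $t$ must be large enough to cover that data. We meet both demands by letting one half of the sample choose $t$ for the other.

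For $t\geq1$, let $E_t=\{(x,h_i(x)):x\leq t,\ i\leq t\}$. A sample is \emph{$t$-realizable} if its points are at most $t$ and it is consistent with one of $h_1,\dots,h_t$. Given a realizable sample $T$, we can compute the least such $t$, denoted $\tau(T)$. For $T=(z_1,\dots,z_k)$ and $I=(i_1,\dots,i_m)\in[k]^m$, write $T_I=(z_{i_1},\dots,z_{i_m})$.

\begin{definition}[Tables]
Fix positive integers $m,k$ and rationals $\epsilon,\delta\in(0,1)$. A \emph{$t$-table} is a map $B:E_t^m\to\{1,2,\dots\}$ such that, for every $t$-realizable $T$ of length $k$, at least a $1-\delta$ fraction of the tuples $I\in[k]^m$ satisfy
\begin{equation}\label{eq:table}
\widehat\R_T\big(h_{B(T_I)}\big)\leq\epsilon.
\end{equation}
The parameters $(m,k,\epsilon,\delta)$ are \emph{admissible} if a $t$-table exists for every $t$.
\end{definition}

The entries of a $t$-table may exceed $t$. Whether a given map is a $t$-table is decidable, so exhaustive search finds a first $t$-table $B_t$ whenever one exists.

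\begin{lemma}\label{lem:admissible}
If $m\geq m_\H(\epsilon,\delta)$, then $(m,k,\epsilon,\delta)$ is admissible for every $k$.
\end{lemma}

\begin{proof}
By ignoring extra examples, some proper learner $\A$ satisfies \eqref{eq:pac} at sample size $m$. Let $B(S)$ be an index of $\A(S)$ for realizable $S\in E_t^m$, and let $B(S)=1$ otherwise. If $T$ is realizable, then so is its empirical distribution. For uniform $I$, the sequence $T_I$ is an i.i.d.\ sample from that distribution. Thus \eqref{eq:pac} says that $B$ is a $t$-table.
\end{proof}

Consider the following procedure on a realizable sample of size $2k$.
\begin{enumerate}
\item Split the sample into halves $T$ and $T'$. Exchange them if necessary, so that $\tau(T)\leq\tau(T')$.
\item Put $t=\tau(T')$ and search for $B=B_t$.
\item Return $h_{B(T_I)}$. In the \emph{randomized version}, $I$ is uniform in $[k]^m$. In the \emph{deterministic version}, $I$ is the first tuple satisfying \eqref{eq:table}.
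\end{enumerate}

\begin{lemma}\label{lem:procedure}
Suppose the parameters are admissible and $k\geq2m$. Then the procedure halts on every realizable sample. Under any realizable $D$, the probability that its output has risk greater than $4\epsilon$ is at most $2\delta+2\exp(-\epsilon k/4)$ for the randomized version, and at most $2k^m\exp(-\epsilon k/4)$ for the deterministic version.
\end{lemma}

\begin{proof}
The search in step~2 ends by admissibility. Since $T$ is $t$-realizable and $\delta<1$, some tuple satisfies \eqref{eq:table}. So the procedure halts.

Let $T,T'$ now denote the halves before any exchange. By symmetry, the probability of failure is at most twice the probability that $\tau(T)\leq\tau(T')$ and the procedure fails. To bound the latter, condition on $T'$ alone. This fixes $t=\tau(T')$ and $B=B_t$, while $T$ still has distribution $D^k$.

For $I\in[k]^m$, let $\mathcal E_I$ be the event that $T_I\in E_t^m$ and that $h=h_{B(T_I)}$ satisfies both $\R_D(h)>4\epsilon$ and $\widehat\R_T(h)\leq\epsilon$. Given $T_I$, the hypothesis $h$ is fixed, and the at least $k/2$ examples not indexed by $I$ are independent draws from $D$. If $\R_D(h)>4\epsilon$, the expected number of errors among them exceeds $2\epsilon k$. The Chernoff bound gives $\Pr(\mathcal E_I)\leq\exp(-\epsilon k/4)$.

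If $\tau(T)\leq t$ and the deterministic version fails, then one of the $k^m$ events $\mathcal E_I$ occurs. In the randomized version, the probability that $\tau(T)\leq t$ and the chosen $I$ violates \eqref{eq:table} is at most $\delta$, because $B$ is a $t$-table. Any other failure with $\tau(T)\leq t$ implies $\mathcal E_I$ for the chosen $I$, which is independent of $T$. Both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Lemmas~\ref{lem:admissible} and~\ref{lem:procedure}. For the randomized version, let $k$ be the least power of two that is at least $\max\{2m,4\ln(1/\delta)/\epsilon\}$. For the deterministic version, choose $k\geq2m$ with $k^m\exp(-\epsilon k/4)\leq\delta$. Some $k=O\big((m\log(2m/\epsilon)+\log(1/\delta))/\epsilon\big)$ has this property.
\end{proof}

\subsection{Sufficient Conditions for Proper CPAC Learnability}\label{sec:sufficient}

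By Theorem~\ref{thm:transfer}, each fixed accuracy can be reached computably on a properly learnable RER class. The remaining difficulty, which Theorem~\ref{thm:high} exploits, is that a learner does not know which accuracy its sample can support, and so does not know which searches will end. Any one of three resources overcomes this.

\begin{theorem}\label{thm:sufficient}
Let $\H$ be RER and properly PAC learnable. An oracle $Z$ computes a proper PAC learner for $\H$ if any of the following holds:
\begin{enumerate}
\item $Z$ computes a sample bound for $\H$;
\item $Z$ computes an agnostic ERM for $\H$;
\item $Z$ is high.
\end{enumerate}
Moreover, $\emptyset''$ computes a sample bound for $\H$.
\end{theorem}

\begin{proof}
For $m\geq1$ and $j\geq2$, compute an integer $k=k(m,j)\geq2m$ with $2k^m\exp(-k/(4j))\leq1/j$. Let $L_{m,j}$ be the deterministic procedure with parameters $(m,k,1/j,1/j)$, and call the pair $(m,j)$ admissible if these parameters are. By Lemma~\ref{lem:admissible}, this holds whenever $m\geq m_\H(1/j,1/j)$. By Lemma~\ref{lem:procedure}, an admissible pair gives risk at most $4/j$ with probability at least $1-1/j$.

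\underline{The learner.}
Given $n$ examples, let $S_1$ be the first $\lfloor n/2\rfloor$ and $S_2$ the rest. For each pair with $m,j\leq n$ and $2k(m,j)\leq|S_1|$, consider the run of $L_{m,j}$ on the first $2k(m,j)$ examples. Some runs will be skipped or abandoned, by a rule that depends only on $n$ and $S_1$ and ensures termination. Among $h_1$ and the outputs of the completed runs, return a hypothesis of least empirical risk on $S_2$.

It suffices to give a rule with the following property: for every $j$, there is an admissible pair $(m,j)$ whose run is completed on all sufficiently long realizable samples. Indeed, there are at most $n^2+1$ candidates, and they are independent of $S_2$. By Hoeffding's inequality, for all large $n$ the final risk exceeds $6/j$ with probability at most
\[
1/j+2(n^2+1)\exp(-n/j^2).
\]
As $j$ is arbitrary, the learner is a PAC learner.

\underline{Given a sample bound $b$.}
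Run only the pairs $(b(j),j)$. They are all admissible.

\underline{Given an agnostic ERM.}
We show that $Z$ can decide whether a $t$-table exists. Call the ERM on every nonempty subset of $E_t$ to determine which subsets are realizable. Then find $t'$ such that each realizable subset is consistent with one of $h_1,\dots,h_{t'}$. For every $h\in\H$, one of these $t'$ hypotheses is correct on all the examples of $E_t$ on which $h$ is correct. So if a $t$-table exists, one exists with entries at most $t'$, and this can be checked. Skip exactly the runs whose search in step~2 would not end.

\underline{Given a high oracle.}
Let $d$ be as in Fact~\ref{fact:recursion}(c), and abandon each run after $d(n+\tau(S_1))$ steps. Fix an admissible pair $(m,j)$. Let $f(t)$ be the largest running time of $L_{m,j}$ on a $t$-realizable sample of size $2k(m,j)$. These samples form a finite set that can be listed from $t$, and $L_{m,j}$ halts on each. Hence $f$ is total computable, and $d(t)\geq f(t)$ for all $t$ beyond some $t_0$. The input of the run is $(n+\tau(S_1))$-realizable, so the run is never abandoned when $n\geq t_0$.

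\underline{A sample bound from $\emptyset''$.}
Admissibility has the form ``for every $t$ there exists $B$'' followed by a decidable condition, so $\emptyset''$ decides it. Given $j$, search for an admissible pair $(m,4j)$. The procedure $L_{m,4j}$ then shows that $m_\H(1/j,1/j)\leq2k(m,4j)$.
\end{proof}

Taking $Z=\emptyset$, we obtain the following.

\begin{corollary}\label{cor:computable}
An RER class whose proper sample complexity has a computable upper bound is properly CPAC learnable in the realizable setting.
\end{corollary}

This contains Fact~\ref{fact:glu}, because either assumption there gives a polynomial sample bound \citep{DSBS15}. It also applies to the class $\H_\infty$ of Theorem~\ref{thm:erm}, for which Theorem~\ref{thm:transfer} uses polynomially many examples. By item~3 of Theorem~\ref{thm:erm}, every computable proper PAC learner for $\H_\infty$ makes a training error on some realizable sample. So neither Theorem~\ref{thm:transfer} nor Corollary~\ref{cor:computable} remains true with ERMs in place of proper learners.

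\subsection{A Characterization of the Oracles for Proper Learning}\label{sec:char}

Theorems~\ref{thm:high} and~\ref{thm:sufficient} together give the main result.

\begin{theorem}\label{thm:char}
Let $Z$ be an oracle, and consider the RER classes $\H\subseteq\N^\N$ that are properly PAC learnable in the realizable setting.
\begin{enumerate}
\item Each of them has a $Z$-computable proper PAC learner if and only if $Z'\geq_T\emptyset''$.
\item Each of them has a $Z$-computable sample bound if and only if $Z\geq_T\emptyset''$.
\end{enumerate}
A single DR class with $\DS(\H)=\cNdim(\H)=1$ witnesses both lower bounds.
\end{theorem}

There are high oracles that do not compute $\emptyset'$ \citep{Soa87}. Proper learning in the realizable setting is thus uncomputable in general, but strictly easier than the halting problem.

\section{Conclusion}

We have shown that enumerability of a class does not make proper learning computable once uniform convergence is dropped, and we have identified the oracles that repair the failure. The failure is confined to classes whose proper sample complexity has no computable bound. Requiring a perfect fit to the sample is more costly: all computable ERMs can be as bad as the worst ERM, even with finitely many labels. Two quantitative questions are left open. We do not know whether the good ERM in Theorem~\ref{thm:erm} can be given sample complexity $\widetilde O(1/\epsilon)$, or whether the randomized bound in Theorem~\ref{thm:transfer} can be attained deterministically.

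\appendix

\section{Proof of Proposition~\ref{prop:cell}}\label{app:cell}

\begin{proof}
All three properties pass to subclasses, so we may assume that $\F_c=2^{U_c}$ for every $c$.

\underline{Dimensions.}
Suppose the restriction of $\H$ to two points $x,x'$ contains a pseudo-cube. A label that is at least $2$ in one coordinate determines the hypothesis, so a pattern with such a label has no neighbour in the other coordinate. The pseudo-cube therefore lies in $\{0,1\}^2$, and so equals $\{0,1\}^2$. But $(0,1)$ is not realized if $x$ and $x'$ share a cell, and $(1,1)$ is not realized otherwise. Hence $\DS(\H)\leq1$.

The four patterns obtained from two distinct labels at each of $x,x'$ form a pseudo-cube, so one of them is not realized. The restriction of $\H$ to $\{x,x'\}$ is a finite set that can be listed from $x,x'$. We can thus find a missing pattern, and $\cNdim(\H)\leq1$.

\underline{An agnostic learner.}
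Associate a hypothesis $\rho(z)$ with each example $z=(x,y)$. Let $\rho(z)=h_{c,A}$ if $x\in A\subseteq U_c$ and $y=\langle A\rangle$. Let $\rho(z)=h_{c,\emptyset}$ if $x\in U_c$ and $y=1$. In all other cases, let $\rho(z)$ be the zero function. On $S=(z_1,\dots,z_m)$, return the first $\rho(z_i)$ of least empirical risk. This learner is computable on all samples.

Fix $h\in\H$. If $h$ is correct on some example of $S$, let $z$ be such an example with the largest label. Then $\rho(z)$ is correct on every example of $S$ on which $h$ is correct. So the output always has empirical risk at most $\widehat\R_S(h)$. Each $\rho(z_i)$ is independent of the other $m-1$ examples. Apply Hoeffding's inequality to these $m$ hypotheses and to one fixed $h$ whose risk is within $1/m$ of the infimum. With probability at least $1-\delta$, the excess risk is $O\big(\sqrt{\log(2m/\delta)/m}\big)$.
\end{proof}

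\end{document}
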